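\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hm}{\widehat{\mu}_n}
\newcommand{\tw}{\widetilde{\omega}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How Far Do Outliers Reach? Damage Regions and Breakdown of Penalized Spline M-Estimators for Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spline M-estimators are fitted globally, so outliers in one part of the domain may spoil the fit elsewhere. We determine how far this effect extends for discretely sampled functional data, with $K$ quasi-uniform knots and a penalty of order $r$ and weight $\lambda$. For convex Lipschitz losses and under standard smoothness, design and identifiability conditions, arbitrary corruption of a fraction $\eps$ of the measurements spoils the estimate on a set of measure $O(\kappa\eps)$, where $\kappa\asymp\min\{K,1+\log_+(1/(\lambda K^{2r}))\}$. For the absolute and Huber losses and splines of order at least three, the fraction needed to spoil half of the domain is of exact order $1/\kappa$. This converse assumes equidistant knots, a balanced uniform design, polynomially bounded error tails and $K^3\log n\ll n$. Thus the known breakpoint between the small- and large-knot regimes is also where this breakdown point starts to vanish. Finally, for these two losses, a uniform design and the large-knot regime, we find the limiting damage caused by a short interior window of very large responses. It is a concentric interval, twice as long as the window for $r=1$ and $(9+\sqrt{33})/4\approx3.686$ times as long for $r=2$. These factors do not depend on the error distribution or on the number of measurements per curve.
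\end{abstract}

\section{Introduction}

In functional data analysis, curves $X_1,\ldots,X_n$ on $[0,1]$ are usually available only through noisy measurements
\begin{align}\label{eq:model}
Y_{ij}=X_i(T_{ij})+\zeta_i(T_{ij}),\quad(j=1,\ldots,m_i;\ i=1,\ldots,n),
\end{align}
and the first task is to recover their location function $\mu_0$. Cai and Yuan (2011) found the optimal rates for this problem, and Xiao (2020) showed that least-squares penalized splines attain them. To resist outliers, Kalogridis and Van Aelst (2023) replaced the square loss by a general convex loss, in the tradition of the M-type smoothing splines of Huber (1979) and Cox (1983). Kalogridis (2025) did the same for the cheaper penalized splines, and Kalogridis, Nagy and Cavazzutti (2026) treated multidimensional domains.

These results show that heavy-tailed errors need not slow down convergence in $\mathcal L^2$. They leave open what happens when part of the data is simply wrong, for instance because an instrument fails for a period of time. The evidence in Kalogridis (2025) that penalized splines are as robust as smoothing splines is numerical. For kernel methods the question is easier, as an observation has no effect beyond one bandwidth; see Giloni and Simonoff (2005) for local breakdown points and Zhao and Wan (2024) for rates under adversarial corruption. A spline, by contrast, couples all observations. The exponential decay of the equivalent kernel (Nychka, 1995; Eggermont and LaRiccia, 2006) concerns the square loss, as does the analysis of bounded corruptions by Moradi, Akbarinodehi and Maddah-Ali (2025). The uniform theory of Cattaneo, Feng and Shigida (2024) covers non-smooth losses, but for unpenalized fits to uncorrupted data. Linearization is of no help here, because the fit can be unboundedly far from $\mu_0$ near the outliers.

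This paper gives three answers, for convex Lipschitz losses and quasi-uniform knots.
\begin{enumerate}[label=(\roman*)]
\item Under standard conditions on the uncorrupted data, the estimator obeys an equivalent-kernel bound away from the set where the Hardy--Littlewood maximal function of the corruption is large. Corruption of mass $\eps$ therefore spoils a set of measure $O(\kappa\eps)$, however large the outliers (Theorems~\ref{Thm:det} and~\ref{Thm:main}).
\item A fixed window of very large responses spoils a region described by a variational problem that does not involve the error distribution. This requires a loss with slopes $\pm1$ in the tails, a unique solution of that problem, and a penalty that is not exponentially small in $K$. For a uniform design and a short interior window we solve the problem when $r=1,2$ (Theorem~\ref{Thm:limit} and Corollary~\ref{Cor:const}).
\item In the equidistant setting described in the abstract, the factor $\kappa$ cannot be improved (Theorem~\ref{Thm:low} and Corollary~\ref{Cor:bp}). The breakpoint $K\asymp\lambda^{-1/(2r)}$ of Claeskens, Krivobokova and Opsomer (2009) thus separates a positive from a vanishing breakdown point.
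\end{enumerate}
We are not aware of earlier results of this kind for penalized or smoothing splines. Several of our tools come from differential equations: exponential weights (Agmon, 1982), superapproximation (Nitsche and Schatz, 1974) and energy proofs of compact support (Bernis, 1984). The oscillating tail that appears for $r=2$ is the solution of Fuller (1960) and Berkovitz and Pollard (1967). The sign pattern behind (iii) is classical in $\mathcal L^1$ spline approximation (Micchelli, 1977).

Section~\ref{sec:2} describes the estimators and the corruption model. Section~\ref{sec:3} proves the upper bounds, Section~\ref{sec:4} the exact results, and Section~\ref{sec:5} concludes. Supporting lemmas are proved in the appendix.

\section{Penalized Spline M-Estimators and Corrupted Samples}\label{sec:2}

Fix integers $1\le r<p$. Let $S$ be the space of splines of order $p$ on $[0,1]$ with $K$ simple interior knots, and let $h$ be the length of the longest knot interval. We also allow $S$ to be the Sobolev space $\mathcal H^r$ with $\lambda>0$, which gives the smoothing spline; in that case $h=0$. With $w_{ij}=1/(nm_i)$ and $\lambda\ge0$, the estimator $\hm$ is any minimizer over $S$ of
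\begin{align*}
L_n(f)=\sum_{i,j}w_{ij}\,\rho(Y_{ij}-f(T_{ij}))+\lambda\int_0^1|f^{(r)}(t)|^2\dd t.
\end{align*}
We assume throughout:
\begin{enumerate}[label=(A\arabic*)]
\item $\rho$ is convex, $\rho(x)\to\infty$ as $|x|\to\infty$, and its right derivative satisfies $|\psi|\le1$.
\item The ratio of the longest to the shortest knot interval is at most $M_0$.
\end{enumerate}
Assumption (A1) covers the absolute, quantile and Huber losses, the last normalized as $\psi(x)=\max(-1,\min(x/x_0,1))$. Minimizers exist, since $L_n(f)$ is a continuous coercive function of $(f(T_{ij}))_{i,j}$ and $\lambda^{1/2}f^{(r)}$, and the representer theorem makes the problem on $\mathcal H^r$ finite-dimensional. Our results hold for every minimizer.

Three quantities govern the theory:
\begin{align*}
b=\max(h,\lambda^{1/(2r)}),\qquad\Lambda=b^{2r}/\lambda\in[1,\infty],\qquad\kappa=\min(1/b,\,1+\log\Lambda).
\end{align*}
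Here $b$ is the effective bandwidth. In the \emph{large-knot regime} $h\le\lambda^{1/(2r)}$ we have $\Lambda=\kappa=1$. In the \emph{small-knot regime} $h>\lambda^{1/(2r)}$ we have $\Lambda\asymp1/(\lambda K^{2r})$.

Following Donoho and Huber (1983), a \emph{corruption} replaces the pairs $(T_{ij},Y_{ij})$, for $(i,j)$ in some set $\mathcal O$, by arbitrary pairs $(T'_{ij},Y'_{ij})\in[0,1]\times\mathbb R$. It may be chosen after seeing the data, and it may affect single measurements or whole curves. Its mass and location are recorded by
\begin{align*}
\eps=\sum_{\mathcal O}w_{ij},\qquad\nu=\sum_{\mathcal O}w_{ij}(\delta_{T_{ij}}+\delta_{T'_{ij}}).
\end{align*}
The classical breakdown point is of little use for $\lambda>0$, because it regards an error of order $1/\lambda$ as bounded. We study instead the \emph{damage set} $\{t:|\hm(t)-\mu_0(t)|>1\}$. The \emph{breakdown point} $\eps^*$ is the infimum of the masses of corruptions for which some minimizer has a damage set of measure at least $1/2$.

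We write $|A|$ for Lebesgue measure and $\|\cdot\|_I$ for the $\mathcal L^2(I)$ norm. The letters $c,C$ denote positive constants that may change between appearances and depend only on $p$, $r$ and the constants in the assumptions.

\section{Finite-Sample Theory}\label{sec:3}
\subsection{Preliminaries}

We begin with a result that holds for any data set. Let $0<b\le1$ and partition $[0,1]$ into consecutive \emph{cells} $I_k$. If $b=h$, these are the knot intervals. Otherwise they have lengths in $[b,3b]$ and, if there are knots, are unions of knot intervals. Put $d_k=d_k(t)=\dist(t,I_k)$, and let $\sum_J$ denote summation over the $(i,j)$ with $T_{ij}\in J$.

Fix a reference function $s\in S$ and constants $0<c_1\le C_1$. The local score
\begin{align*}
\Psi_J(u)=-\sum_Jw_{ij}\,\psi(Y_{ij}-s(T_{ij})-u)
\end{align*}
is nondecreasing in $u$. We call numbers $\omega_k\ge\lambda b^{-r}\sup_{I_k}|s^{(r)}|$ \emph{defects} if, for every interval $J\subset I_k$ and every $u\ne0$,
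\begin{align}\label{eq:defect}
c_1|J|\min(|u|,1)-b\omega_k\le\sign(u)\Psi_J(u)\le C_1|J|\min(|u|,1)+b\omega_k.
\end{align}
A small defect means that the data in $I_k$ pull the fit towards $s$. For $\eta>0$ define
\begin{align*}
\mathcal D=\Big\{t\in[0,1]:\ b\sum_{k:\,d_k(t)\le R}\omega_k>\eta R\ \text{ for some }R\ge b\Big\}.
\end{align*}

\begin{theorem}\label{Thm:det}
Assume (A1) and (A2). There are $\eta,b_0,c,C>0$, depending only on $p,r,M_0,c_1,C_1$, such that for $b\le b_0$ and every $t\notin\mathcal D$,
\begin{align*}
|\hm(t)-s(t)|\le C\sum_ke^{-cd_k(t)/b}\omega_k+C\Lambda e^{-c\dist(t,\mathcal D)/b}.
\end{align*}
The last term is zero if $\mathcal D$ is empty, also when $\Lambda=\infty$.
\end{theorem}

\begin{proof}
Put $g=\hm-s$ and
\begin{align*}
G_k=\sup_{I_k}|g|,\qquad P_k=\lambda\|g^{(r)}\|_{I_k}^2,\qquad\tw_k=\sum_{|l-k|\le p}\omega_l,\qquad H(x)=\frac{x^2}{1+x}.
\end{align*}
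On $[0,\infty)$ the function $H$ is convex and increasing, and $H(x)\le\min(x,x^2)\le2H(x)$. Define
\begin{align*}
\mathcal E(t,R)&=\sum_ke^{-d_k/R}\{bH(G_k)+P_k\},\\
\Xi(t,R)&=b\sum_ke^{-d_k/R}\{\lambda R^{-2r}G_k^2+\tw_kG_k+\tw_k^2\}.
\end{align*}
Lemma~\ref{Lem:energy} provides constants $C_0,R_0$ such that
\begin{align}\label{eq:energy}
\mathcal E(t,R)\le C_0\,\Xi(t,R)\quad\text{for }R_0b\le R\le1\text{ and for }R=\infty.
\end{align}
For $t\notin\mathcal D$ we also have
\begin{align}\label{eq:max}
b\sum_{d_k\le R}\tw_k\le C\eta R\quad(R\ge b).
\end{align}

\emph{Step 1: polynomial growth.} Let $\lambda>0$ and $t\notin\mathcal D$, and write $G=\max_kG_k$ and $\mathcal E=\mathcal E(t,\infty)$. Since $\lambda\le b$, \eqref{eq:energy} and \eqref{eq:max} give $\mathcal E\le C(\eta G+\eta^2/\lambda)$. By Sobolev's inequality,
\begin{align*}
G\le C\Big(\int_0^1|g|+\|g^{(r)}\|_{[0,1]}\Big)\le C\{1+\mathcal E+(\mathcal E/\lambda)^{1/2}\}.
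\end{align*}
For small $\eta$ these bounds imply $G\le C(1+\eta/\lambda)$. Let $\tau$ and $R_1$ be the constants of Lemma~\ref{Lem:improve}. For small $\eta$ and $b_0$, the inequality
\begin{align}\label{eq:growth}
G_k\le\tau\lambda^{-1}\max(R,d_k)^{2r}
\end{align}
therefore holds for all $k$ with $R=1$. Lemma~\ref{Lem:improve}, with $\mathcal N$ the set of all cells, allows us to halve $R$ as long as $R\ge R_1b$. Hence \eqref{eq:growth} holds with $R=R_1b$. In particular, $G_k\le R_1^{2r}\Lambda$ on the cell containing $t$.

\emph{Step 2: absorption.} Let $\mathcal G$ be any set of cells on which $G_k\le R_1^{2r}\Lambda$ and $\tw_k\le1/(8C_0)$. Take $R=R_2b$ with $R_2\ge R_0$ a large constant. For $k\in\mathcal G$,
\begin{align*}
C_0\lambda R^{-2r}G_k^2\le C_0R_2^{-2r}(1+R_1^{2r})H(G_k)\le\tfrac14H(G_k),\qquad C_0\tw_kG_k\le\tfrac14H(G_k)+C\tw_k^2.
\end{align*}
The second bound follows by treating $G_k\le1$ and $G_k>1$ separately. Absorbing these terms in \eqref{eq:energy} gives, for every $t$,
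\begin{align}\label{eq:absorb}
H(|g(t)|)\le C\sum_ke^{-d_k/R}\tw_k^2+C\sum_{k\notin\mathcal G}e^{-d_k/R}(G_k^2/\Lambda+\tw_kG_k).
\end{align}
By Step 1 and \eqref{eq:max}, we may take for $\mathcal G$ the cells not contained in $\mathcal D$. If $\mathcal D$ is empty, the second sum vanishes. Otherwise we may assume $\lambda>0$. For $t\notin\mathcal D$ we then have $G_k\le C\Lambda(1+d_k/b)^{2r}$ and $\tw_k\le C(1+d_k/b)$, so the second sum is at most $C\Lambda e^{-c\dist(t,\mathcal D)/b}$. The first sum is at most $C(\sum_ke^{-cd_k/b}\omega_k)^2$, which is bounded by \eqref{eq:max}. The claim follows from $x\le2H(x)^{1/2}+2H(x)$.
\end{proof}

\subsection{Main Result}

We now return to model \eqref{eq:model} and write $e_{ij}=Y_{ij}-\mu_0(T_{ij})$. The following assumptions concern the uncorrupted data.
\begin{enumerate}[label=(A\arabic*),start=3]
\item Data from different curves are independent. The $T_{ij}$ are independent with a common density $q$, bounded away from zero and infinity. Given $T_{ij}=t$, the error $e_{ij}$ has law $F_t$.
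\item For all $t\in[0,1]$ and $u\ne0$,
\[c\min(|u|,1)\le-\sign(u)\int\psi(e-u)\dd F_t(e)\le C\min(|u|,1).\]
\item $\mu_0$ lies in a fixed ball of $\mathcal C^\alpha([0,1])$ for an integer $r\le\alpha\le p$.
\end{enumerate}
The errors within a curve may be arbitrarily dependent and need not have moments. For bounded $\psi$, (A4) follows by monotonicity from assumption (A7) of Kalogridis (2025). For the absolute loss it holds if the $F_t$ have median zero and densities bounded above and below on a common neighbourhood of zero.

Let $n\ge2$, let $m$ be the harmonic mean of the $m_i$, and put
\begin{align*}
\delta_n=\Big\{\frac{\log n}{n}\Big(1+\frac1{mb}\Big)\Big\}^{1/2}+\frac{\log n}{nb},\qquad r_n=\delta_n+h^\alpha+\lambda b^{-r}.
\end{align*}

\begin{theorem}\label{Thm:main}
Assume (A1)--(A5). There are constants $\eta',c,C>0$ such that, with probability at least $1-1/n$, the following holds simultaneously for all knots and penalties with $r_n\le c$ and for all corruptions. Let
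\[\mathcal D_\nu=\{t\in[0,1]:\nu([t-R,t+R])>\eta'R\text{ for some }R\ge b\}.\]
\begin{enumerate}[label=\arabic*.]
\item For every $t\notin\mathcal D_\nu$,
\begin{align*}
|\hm(t)-\mu_0(t)|\le C\Big\{r_n+\frac1b\int e^{-c|t-x|/b}\dd\nu(x)+\Lambda e^{-c\dist(t,\mathcal D_\nu)/b}\Big\}.
\end{align*}
\item The damage set has measure at most $C\kappa\eps$, so that $\eps^*\ge c/\kappa$. More precisely,
\begin{align*}
\int_0^1\min\{(|\hm(t)-\mu_0(t)|-Cr_n)_+,1\}\dd t\le C\kappa\eps.
\end{align*}
\item At every point whose distance from the support of $\nu$ exceeds $C\eps+Cb\log(\Lambda/r_n)$, the error is at most $Cr_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $s=Q\mu_0$, with $Q$ the quasi-interpolant described in the appendix. Then $\|s-\mu_0\|_\infty\le Ch^\alpha$ and $\|s^{(r)}\|_\infty\le C$. We work on the event of Lemma~\ref{Lem:disc}.

Since $\psi(e-u)=\psi(-\infty)+\int1\{e\ge u+x\}\dd\psi(x)$, the uncorrupted sum $\sum_Jw_{ij}\psi(e_{ij}-u)$ is within $Cb\delta_n$ of its mean, uniformly in $u$ and $|J|\le3b$. By monotonicity, passing from $\mu_0$ to $s$ amounts to shifting $u$ by at most $Ch^\alpha$. The corruption changes $\Psi_J$ by at most $\nu(J)$. By (A3) and (A4), we may therefore take the defects
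\begin{align}\label{eq:omega}
\omega_k=Cr_n+\nu(I_k)/b.
\end{align}
If $r_n$ is small and $\eta'=\eta/8$, then $b\le b_0$ and $\mathcal D\subset\mathcal D_\nu$. Part 1 now follows from Theorem~\ref{Thm:det}.

For Part 2, note that the second term in Part 1 has integral at most $C\eps$. If $2\eps\le\eta'b$, then $\mathcal D_\nu$ is empty and the left side in Part 2 is at most $C\eps$. If $2\eps>\eta'b$, it is at most $1\le C\eps/b$. This proves the bound with $1/b$ in place of $\kappa$.

Next, if $\dist(t,\mathcal D_\nu)<yb$, then $\nu([t-R,t+R])>\eta'R/(1+y)$ for some $R$. By the Hardy--Littlewood inequality, such $t$ form a set of measure at most $C\eps(1+y)$. Hence
\begin{align*}
\int_0^1\min\{1,\Lambda e^{-c\dist(t,\mathcal D_\nu)/b}\}\dd t\le C\eps\int_0^1\{1+\log(\Lambda/x)\}\dd x\le C\eps(1+\log\Lambda).
\end{align*}
The integrand on the left equals one on $\mathcal D_\nu$, so this proves the bound with $1+\log\Lambda$. Markov's inequality gives the statement on the damage set. Part 3 follows from Part 1, because $\mathcal D_\nu$ lies within distance $2\eps/\eta'$ of the support of $\nu$.
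\end{proof}

Without corruption, Part 1 is a uniform bound. For $b\ge(\log n/n)^{1/2}$, its square is the $\mathcal L^2$ rate of Kalogridis (2025) up to a factor $\log n$, and that paper's restriction $K^3\ll n$ is not needed. With corruption, the estimator needs no knowledge of $\eps$, and no bound on the size of the outliers appears. As the event does not depend on the knots or on $\lambda$, the bounds also apply at any data-driven values with $r_n\le c$.

\section{Exact Damage Regions and Breakdown Points}\label{sec:4}

\subsection{A Window of Gross Errors}

Part 3 of Theorem~\ref{Thm:main} allows damage at a distance proportional to $\eps$, whereas a kernel estimator is unaffected beyond its bandwidth. We now show that this longer reach is real, and we compute it. Let $W\subset[0,1]$ be a finite union of closed intervals, and define on $\mathcal H^r$
\begin{align*}
\Phi(U)=\frac12\int_0^1|U^{(r)}|^2+\int_{[0,1]\setminus W}|U|\,q-\int_WU\,q.
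\end{align*}

\begin{theorem}\label{Thm:limit}
Assume (A1)--(A5), with $\rho,q,F_t,\mu_0$ fixed and $\psi(x)=\sign(x)$ for $|x|\ge x_0$. Let $n\to\infty$ with $\lambda>0$, $r_n\to0$ and $b\log(1/\lambda)\to0$. Replace each response with $T_{ij}\in W$ by any number that is at least $\lambda^{-2}$. If $\Phi$ has a unique minimizer $U_0$, then:
\begin{enumerate}[label=\arabic*.]
\item $\|2\lambda\hm-U_0\|_\infty\to0$ in probability.
\item $\sup_A|\hm-\mu_0|=O_{\mathbb P}(r_n)$ for every closed set $A$ disjoint from $W$ and from the support of $U_0$.
\end{enumerate}
\end{theorem}

In the large-knot regime, the condition $b\log(1/\lambda)\to0$ follows from $r_n\to0$.

\begin{proof}
The function $2\lambda\hm$ minimizes the convex functional $\Phi_n(U)=2\lambda\{L_n(U/(2\lambda))-L_n(0)\}$ over $S$. Let $U$ range over a bounded subset of $\mathcal H^r$, which is uniformly bounded and equicontinuous. For small $\lambda$, a corrupted observation contributes exactly $-w_{ij}U(T_{ij})$ to $\Phi_n$. As $\rho(x)-|x|$ is bounded, an uncorrupted one contributes $w_{ij}|U(T_{ij})|$ up to an error of $Cw_{ij}\min\{1,\lambda(1+|Y_{ij}|)\}$. The sum of these errors has mean tending to zero. Together with Lemma~\ref{Lem:disc}, this shows that $\Phi_n\to\Phi$ in probability, uniformly on bounded sets.

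On every $\mathcal H^r$-sphere centred at $U_0$ we have $\inf\Phi>\Phi(U_0)$. Otherwise a minimizing sequence on the sphere would converge to $U_0$ weakly and uniformly. The norms of its $r$th derivatives would then converge too, so the convergence would be strong, which is impossible. Also $QU_0\in S$ tends to $U_0$ in $\mathcal H^r$. Hence, with probability tending to one, $\Phi_n>\Phi_n(QU_0)$ on the sphere. By convexity, as in the localization lemma of Kalogridis (2025), all minimizers then lie inside it. This proves Part 1.

For Part 2, choose $d>0$ such that $A$ has distance more than $4d$ from $W$ and from the support of $U_0$. We use the notation of the proof of Theorem~\ref{Thm:det}, with the defects \eqref{eq:omega}. With probability tending to one, $G_k\le C/\lambda$ for all $k$ and $b\sum_k\tw_k\le C$. On the cells within distance $2d$ of $A$ we have, uniformly, $\tw_k\le Cr_n$ and $\lambda G_k\to0$ in probability.

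Let $t$ be within distance $d$ of $A$, and let $\mathcal N=\{k:d_k(t)\le d\}$. The cells outside $\mathcal N$ contribute at most $Ce^{-d/R}R^{-2r}/\lambda$ to $\Xi(t,R)$. This is at most $\tau^2R^{2r+1}/\lambda$ for all $R\le R_*$, where $R_*>0$ does not depend on $n$ or $t$. With probability tending to one, \eqref{eq:growth} holds on $\mathcal N$ with $R=R_*$, for all such $t$. Iterating Lemma~\ref{Lem:improve} gives $G_k\le R_1^{2r}\Lambda$ on the cell containing $t$.

We may thus use \eqref{eq:absorb} with $\mathcal G$ the cells within distance $d$ of $A$. For $t\in A$ it yields
\[H(|g(t)|)\le Cr_n^2+C\lambda^{-3}e^{-cd/b}.\]
Since $b\log(1/\lambda)\to0$, the last term is eventually below $\lambda^2\le r_n^2$.
\end{proof}

\begin{corollary}\label{Cor:const}
Let $q\equiv1$, $r\in\{1,2\}$ and $W=[t_0-a,t_0+a]$, and put
\[\varrho_1=2,\qquad\varrho_2=\frac{9+\sqrt{33}}4.\]
Suppose that $W^*=[t_0-\varrho_ra,t_0+\varrho_ra]\subset(0,1)$. Then $\Phi$ has a unique minimizer. Under the remaining conditions of Theorem~\ref{Thm:limit}, $|\hm(t)|\to\infty$ in probability for all but countably many $t\in W^*$, while the error is $O_{\mathbb P}(r_n)$ uniformly on closed sets disjoint from $W^*$.
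\end{corollary}

\begin{proof}
It suffices to find $U_0\in\mathcal C^{2r-1}$, with Lipschitz derivative of order $2r-1$, that has support $W^*$, has countably many zeros there, and satisfies
\begin{align}\label{eq:EL}
(-1)^rU_0^{(2r)}=1_W-\sign(U_0)1_{W^c}\quad\text{almost everywhere}.
\end{align}
Indeed, integration by parts then gives
\begin{align*}
\Phi(U)-\Phi(U_0)=\frac12\int_0^1|(U-U_0)^{(r)}|^2+\int_{W^c}\{|U|-\sign(U_0)U\}.
\end{align*}
This is nonnegative, and it vanishes only if $U-U_0$ is a polynomial that is zero outside $W^*$. By translation and scaling we may solve \eqref{eq:EL} on $\mathbb R$ with $W=[-1,1]$.

For $r=1$, take $U_0(x)=1-x^2/2$ for $|x|\le1$ and $U_0(x)=(2-|x|)_+^2/2$ otherwise.

For $r=2$, let $y=(3+\sqrt{33})/2$, so that $y^2=3y+6$. Let $\theta\approx0.2421$ solve $\theta+1/\theta=y$. On $[0,1+\theta]$ put
\begin{align*}
z(x)=\frac{x^4}{24}-\frac{x^3}6+\frac{k_2x^2}2-k_1x,\qquad k_2=\frac1{1+\theta^2}-\frac12,\qquad k_1=\frac1{3(y-1)}.
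\end{align*}
Then $z^{(j)}(1+\theta)=-\theta^{4-j}z^{(j)}(0)$ for $j=0,\ldots,3$. For $j=3$ this is immediate, and for $j=2$ it is the definition of $k_2$. For $j=1$ it reads $k_1=(y+2)(y-3)/\{6y(y-1)\}$, and for $j=0$ it reduces to $\theta^4-3\theta^3-4\theta^2-3\theta+1=0$. Both follow from $y^2=3y+6$.

We have $24z(x)=x(x-1-\theta)z_1(x)$, where $z_1$ is a monic quadratic with vertex at $(3-\theta)/2>1+\theta$. Moreover $z_1(1+\theta)>0$, because $z'(1+\theta)=\theta^3k_1>0$. Hence $z<0$ on $(0,1+\theta)$. Extend $z$ by the rule $z(1+\theta+\theta x)=-\theta^4z(x)$, and by zero from $(1+\theta)/(1-\theta)$ on. The extension is $\mathcal C^3$ and satisfies $z^{(4)}=-\sign(z)$.

Put $v=2\theta/(1-\theta)$ and $U_0(x)=v^4z((x-2-v)/v)$ for $x\ge2+v$. Continue $U_0$ to $[0,2+v]$ as the $\mathcal C^3$ function with $U_0'''(x)=\min(x,2-x)$. Then $U_0''(2)=v^2/(1+\theta^2)$. Using $(y-1)(y-2)=8$ and $1+\theta^2=\theta y$, we find
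\begin{align*}
-U_0'(0)=\frac{(2+v)v^2}{1+\theta^2}+\Big(k_1-\frac16\Big)v^3-1=\frac{y-1}{y(1-\theta)}-\frac{\theta^2}{y(1-\theta)}-1=0.
\end{align*}
So the even extension of $U_0$ is $\mathcal C^3$. On $[0,2+v]$, $U_0''$ increases and then decreases to $k_2v^2>0$, so it changes sign at most once. As $U_0'(0)=0$ and $U_0'(2+v)<0$, the function $U_0$ decreases there, to $U_0(2+v)=0$. It is thus positive on $[0,2+v)$, and \eqref{eq:EL} holds. Its support ends at $2+2v/(1-\theta)=2+4/(y-2)=\varrho_2$.
\end{proof}

For the usual second-derivative penalty, a corrupted window covering $10\%$ of the domain thus spoils about $37\%$ of it. Taking more curves or more points per curve does not change this limit.

\subsection{The Small-Knot Regime}

Many short bursts of outliers do more harm than one long window when $\Lambda$ is large. The next result shows that the factor $\kappa$ in Theorem~\ref{Thm:main} is sharp. It uses the following setting.
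\begin{enumerate}[label=(A\arabic*),start=6]
\item $p\ge3$, the knots are equidistant, $q\equiv1$, $m_i=m$ for all $i$, and $\rho$ is the absolute or Huber loss. For some $\beta>0$, $\sup_tF_t(\{|e|>x\})\le Cx^{-\beta}$ for all $x>0$.
\end{enumerate}

\begin{theorem}\label{Thm:low}
Assume (A1)--(A6). There are $c,C>0$ such that the following holds if $\min(K,\Lambda)\ge C$, $K^3\log n\le cn$ and $C/K\le\eps\le1$. With probability at least $1-2/n$, there is a corruption of mass at most $\eps$ for which every minimizer satisfies
\begin{align*}
\big|\{t:|\hm(t)-\mu_0(t)|\ge\Lambda^{1/4}\}\big|\ge\min(1/2,\,c\kappa\eps).
\end{align*}
If $\lambda=0$, the threshold $\Lambda^{1/4}$ is to be replaced by any prescribed number.
\end{theorem}

\begin{proof}
Let $\Lambda_*=\Lambda$ if $\lambda>0$, and otherwise take any finite $\Lambda_*\ge e^{1/h}$. Use the coordinate $x=t/h-p/2$. In it, $S$ has a basis of translates $B(x-k)$, $k\in\mathbb Z$, of the centred cardinal B-spline $B$. Let $\ell=\lfloor c_0\kappa\rfloor$ be the block length of Lemma~\ref{Lem:block}; it is large, and $(\ell+p)h\le1/50$. For a constant $C_2$ chosen below, put
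\begin{align*}
N_0=\Big\lfloor\min\Big\{\frac{\eps}{2C_2h},\frac{3}{4(\ell+p)h}\Big\}\Big\rfloor\ge1,\qquad n_0=\lceil C_2N_0hn\rceil.
\end{align*}
Then $n_0/n\le\min(\eps,1/2)$. We shall replace the first $n_0$ curves. Let $L^0$ be $L_n$ with their terms removed, and work on the event of Lemma~\ref{Lem:disc} for the remaining curves.

\emph{A candidate fit.} Consider the blocks $[i(\ell+p),i(\ell+p)+\ell]$ for $0\le i<N_0$, and the outer interval that runs from the first knot beyond $N_0(\ell+p)$ to the right end of the domain. No B-spline is nonzero on two of these sets. In the original coordinate, the blocks have total length at least $\min(0.7,c\kappa\eps)$, and the outer interval has length at least $1/5$.

On each block take a minimizer from Lemma~\ref{Lem:block}. On the outer interval take a minimizer of the part of $L^0$ belonging to that interval. The latter is bounded by a constant: apply Theorem~\ref{Thm:det} after an affine change of variable, with defects $Cr_n$ and $\mathcal D$ empty. Set all remaining B-spline coefficients to zero. This defines $f^*\in S$, with coefficients bounded by $C\Lambda_*^{3/4}$.

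Call a B-spline \emph{free} if its support in the domain lies in one block or in the outer interval, and \emph{pinned} otherwise. At most $CN_0$ are pinned. By construction, $L^0$ has a subgradient at $f^*$ whose coordinates $\Gamma_k$ vanish for all free $k$. For pinned $k$,
\[|\Gamma_k|\le Ch+C\lambda h^{1-2r}\Lambda_*^{3/4}\le Ch.\]

\emph{The corruption.} For each pinned $k$, choose $p$ equally spaced points $t_{kl}$ in a knot interval of its support. The $k$th coefficient of any $f\in S$ equals $\sum_l\varpi_{kl}f(t_{kl})$, with $|\varpi_{kl}|\le C$. If $C_2$ is large, we can distribute the $n_0m$ replaced observations so that each pair $(k,l)$ receives a weight $W_{kl}>2|\Gamma_k\varpi_{kl}|$ at $t_{kl}$. Give these observations a common response $y_{kl}$ such that
\begin{align}\label{eq:pin}
\Gamma_k\varpi_{kl}/W_{kl}\in\partial\rho(y_{kl}-f^*(t_{kl})).
\end{align}
The new terms cancel the $\Gamma_k$, so $f^*$ minimizes the corrupted objective.

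Let $\hm$ be any other minimizer. The subgradient inequalities of all summands must then be equalities, so \eqref{eq:pin} also holds with $\hm$ in place of $f^*$. For our two losses, a number in $(-1,1)$ is a subgradient at only one point. Hence $\hm(t_{kl})=f^*(t_{kl})$, and the pinned coefficients agree. The objective separates in the free coefficients, so $\hm$ solves the problem of Lemma~\ref{Lem:block} on every block. By that lemma, its error is at least $\Lambda_*^{1/4}$ on three quarters of each block.
\end{proof}

\begin{corollary}\label{Cor:bp}
Assume (A1)--(A6), $r_n\le c$ and $K^3\log n\le cn$. With probability at least $1-3/n$,
\begin{align*}
\eps^*\asymp\frac1{\min\{K,\ 1+\log_+(1/(\lambda K^{2r}))\}}.
\end{align*}
\end{corollary}

\begin{proof}
The right side is of order $1/\kappa$, and Theorem~\ref{Thm:main} gives the lower bound. For large $\kappa$, Theorem~\ref{Thm:low} with $\eps=C/\kappa$ gives the upper bound. For bounded $\kappa$ it suffices that $\eps^*\le1$, which follows by adding a large constant to all responses.
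\end{proof}

As $K\to\infty$, the breakdown point therefore stays away from zero if and only if $\lambda K^{2r}$ does. This has a consequence for tuning. The penalization bias in $r_n$ equals $b^r/\Lambda$. To exploit smoothness $\alpha>r$ by making this term $O(K^{-\alpha})$, one needs $\Lambda\gtrsim K^{\alpha-r}$, and then $\eps^*=O(1/\log K)$. If $\alpha<p$, raising the penalty order to $\alpha$ and taking $\lambda\asymp K^{-2\alpha}$ gives the same rate without this loss.

\section{Conclusion}\label{sec:5}

Under our assumptions, it is the quadratic roughness penalty that confines outliers of arbitrary size. In the large-knot regime, a penalized spline M-estimator has the same guarantees as the smoothing spline and, when Theorem~\ref{Thm:limit} applies, the same limiting damage region. In the setting of Corollary~\ref{Cor:bp}, reducing $\lambda$ below $K^{-2r}$ lowers the breakdown point logarithmically until it reaches order $1/K$. This supports choosing $K\gtrsim\lambda^{-1/(2r)}$ in practice.

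Some questions remain. The corruption in Theorem~\ref{Thm:low} moves sampling points as well as responses, and that theorem does not cover linear splines. We have not computed $\varrho_r$ for $r\ge3$. Finally, although our bounds hold at data-driven values of $\lambda$ with $r_n\le c$, we have not studied how corruption affects the selection of $\lambda$.

\section{Appendix: Technical Lemmas}

We keep the notation of the proof of Theorem~\ref{Thm:det}. Let $\widetilde I_k$ be the union of the cells $I_l$ with $|l-k|\le p$.

Under (A2), each B-spline coefficient of a spline is a bounded linear combination of $p$ of its values in one knot interval of the corresponding support. The same formulas define a local projector $Q$ onto $S$ that is bounded in the supremum norm (Lyche and Schumaker, 1975). For $S=\mathcal H^r$, let $Q$ be the identity. Subtracting a Taylor polynomial and using Markov's inequality gives
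\begin{align}\label{eq:Q}
\|(Qf-f)^{(j)}\|_{I_k}\le Cb^{r-j}\|f^{(r)}\|_{\widetilde I_k},\quad(0\le j\le r).
\end{align}
The same argument gives $\|Q\mu_0-\mu_0\|_\infty\le Ch^\alpha$ and $\|(Q\mu_0)^{(r)}\|_\infty\le C$. It also gives $Qf\to f$ in $\mathcal H^r$ as $h\to0$, first for smooth $f$ and then by density.

Put $a_k=G_k+(P_k/b)^{1/2}$. For $0\le j\le r$,
\begin{align}\label{eq:norms}
b^{j-1/2}\|g^{(j)}\|_{I_k}\le Ca_k,\qquad a_k\le\frac C{|I_k|}\int_{I_k}|g|+C(P_k/b)^{1/2}.
\end{align}
If $b=\lambda^{1/(2r)}$, these are Sobolev inequalities. If $b=h$, they follow from the equivalence of norms on polynomials. Finally, since $\hm$ is a minimizer, there are $\xi_{ij}\in-\partial\rho(Y_{ij}-\hm(T_{ij}))$ with
\begin{align}\label{eq:foc}
\sum_{i,j}w_{ij}\xi_{ij}v(T_{ij})+2\lambda\int_0^1(s+g)^{(r)}v^{(r)}=0\quad\text{for all }v\in S.
\end{align}

\begin{lemma}\label{Lem:cell}
For every interval $J\subset I_k$ and every absolutely continuous $z$,
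\begin{align}\label{eq:parts}
\Big|\sum_Jw_{ij}\xi_{ij}z(T_{ij})\Big|\le\{C_1|J|\min(a_k,1)+b\omega_k\}\Big\{|z(\inf J)|+\int_J|z'|\Big\}.
\end{align}
Moreover,
\begin{align}\label{eq:coercive}
\sum_{I_k}w_{ij}\xi_{ij}g(T_{ij})+P_k\ge cbH(a_k)-Cb\omega_ka_k.
\end{align}
\end{lemma}

\begin{proof}
If $u_1<g<u_2$ on $J$, monotonicity gives $\Psi_J(u_1)\le\sum_Jw_{ij}\xi_{ij}\le\Psi_J(u_2)$. By \eqref{eq:defect}, this proves \eqref{eq:parts} for $z=1$ on every subinterval. The general case follows on writing $z(T)=z(\inf J)+\int_{\inf J}^Tz'$.

Split $I_k$ into $N$ equal intervals $J$ and put $g_J=g(\inf J)$. By \eqref{eq:norms}, $\int_J|g'|\le\Delta:=CN^{-1/2}a_k$. We may take $N$ so large that $\Delta\le a_k$. If $|g_J|>2\Delta$, then $\sign(g_J)g\ge|g_J|/2$ on $J$, and \eqref{eq:defect} gives
\[g_J\sum_Jw_{ij}\xi_{ij}\ge\tfrac12c_1|J|H(|g_J|)-b\omega_ka_k.\]
If $|g_J|\le2\Delta$, both $|g_J\sum_Jw_{ij}\xi_{ij}|$ and $|J|H(|g_J|)$ are at most $C|J|\Delta\min(a_k,1)+b\omega_ka_k$. Applying \eqref{eq:parts} to $z=g-g_J$ and summing over $J$, we obtain
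\begin{align*}
\sum_{I_k}w_{ij}\xi_{ij}g(T_{ij})\ge\frac{c_1}2\sum_J|J|H(|g_J|)-CN^{-1/2}bH(a_k)-CNb\omega_ka_k.
\end{align*}
For large $N$, \eqref{eq:norms} gives $a_k\le CN^{-1}\sum_J|g_J|+C(P_k/b)^{1/2}$, with $C$ independent of $N$. Jensen's inequality and $H(2x)\le4H(x)$ then give $bH(a_k)\le C\sum_J|J|H(|g_J|)+CP_k$. Fixing $N$ large proves \eqref{eq:coercive}.
\end{proof}

\begin{lemma}\label{Lem:energy}
There are constants $C_0,R_0$ for which \eqref{eq:energy} holds.
\end{lemma}

\begin{proof}
Let $R_0b\le R\le1$, $\phi(x)=1/\cosh((x-t)/R)$ and $\phi_k=\phi(\inf I_k)$. Then $|\phi^{(j)}|\le CR^{-j}\phi$ for $j\le r$. On $\widetilde I_k$ we have $\phi\asymp\phi_k\asymp e^{-d_k/R}$ and $|\phi-\phi_k|\le C(b/R)\phi_k$.

Take $v=Q(\phi g)$ in \eqref{eq:foc}. As $Qg=g$, we have $v=\phi_kg+z_k$ with $z_k=Q((\phi-\phi_k)g)$. Write $\widetilde a_k=\max_{|l-k|\le p}a_l$. Leibniz's rule, \eqref{eq:Q} and \eqref{eq:norms} give
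\begin{align}
b^{j-1/2}\|z_k^{(j)}\|_{I_k}&\le C(b/R)\phi_k\widetilde a_k,\quad(0\le j\le r),\label{eq:z1}\\
\|z_k^{(r)}\|_{I_k}&\le C\phi_k\Big\{\frac bR\|g^{(r)}\|_{\widetilde I_k}+\sum_{j<r}R^{j-r}\|g^{(j)}\|_{\widetilde I_k}\Big\}.\label{eq:z2}
\end{align}
We split \eqref{eq:foc} over the cells. By \eqref{eq:coercive}, the main terms satisfy
\[\phi_k\Big\{\sum_{I_k}w_{ij}\xi_{ij}g(T_{ij})+2P_k\Big\}\ge\phi_k\{cbH(a_k)+P_k-Cb\omega_ka_k\}.\]
Three other terms remain. First, by \eqref{eq:parts} and \eqref{eq:z1},
\[\Big|\sum_{I_k}w_{ij}\xi_{ij}z_k(T_{ij})\Big|\le Cb\phi_k\{(b/R)H(\widetilde a_k)+\omega_k\widetilde a_k\}.\]
Second, by the definition of the defects, \eqref{eq:norms} and \eqref{eq:z1},
\[2\lambda\Big|\int_{I_k}s^{(r)}v^{(r)}\Big|\le Cb\phi_k\omega_k\widetilde a_k.\]
Third, by \eqref{eq:z2} and Young's inequality,
\begin{align*}
2\lambda\sum_k\Big|\int_{I_k}g^{(r)}z_k^{(r)}\Big|&\le\Big(\frac14+\frac{Cb}R\Big)\sum_k\phi_kP_k+C\lambda\sum_{j<r}R^{2(j-r)}\int\phi|g^{(j)}|^2\\
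&\le\Big(\frac12+\frac{Cb}R\Big)\sum_k\phi_kP_k+C\lambda R^{-2r}\int\phi g^2.
\end{align*}
In the last step we partitioned $[0,1]$ into intervals $J$ of length between $R/2$ and $R$, and used $R^{2j}\|g^{(j)}\|_J^2\le\delta R^{2r}\|g^{(r)}\|_J^2+C_\delta\|g\|_J^2$ with small $\delta$.

Neighbouring weights are comparable, so for large $R_0$ the terms with a factor $b/R$ can be absorbed. This leaves
\begin{align*}
\sum_k\phi_k\{bH(a_k)+P_k\}\le C\lambda R^{-2r}\int\phi g^2+Cb\sum_k\phi_k\tw_ka_k.
\end{align*}
Since $Cb\tw_k(P_k/b)^{1/2}\le P_k/2+C'b\tw_k^2$, \eqref{eq:energy} follows. For $R=\infty$, take $\phi\equiv1$ and $z_k=0$.
\end{proof}

\begin{lemma}\label{Lem:improve}
There are constants $\tau\in(0,1)$ and $R_1$ with the following property. Let $\lambda>0$, $t\in[0,1]$ and $R_1b\le R\le1$, and let $\mathcal N$ be a set of cells such that
\begin{enumerate}[label=(\alph*)]
\item \eqref{eq:growth} holds for all $k\in\mathcal N$;
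\item $b\sum_{k\in\mathcal N,\,d_k\le R'}\tw_k\le\tau R'$ for all $R'\ge R$;
\item the cells outside $\mathcal N$ contribute at most $\tau^2R^{2r+1}/\lambda$ to $\Xi(t,R)$.
\end{enumerate}
Then (a) holds with $R/2$ in place of $R$.
\end{lemma}

\begin{proof}
No constant $C$ in this proof depends on $\tau$. Put $A=R^{2r}/\lambda$ and $R_1=\max(R_0,1/\tau)$, so that $A\ge(R/b)^2\ge\tau^{-2}$. Sum over dyadic ranges of $d_k/R$, using (a) and (b). The first two terms of $\Xi(t,R)$, summed over $\mathcal N$, are then at most $C\tau^2RA$. The third is at most
\[b\Big(\sum_{k\in\mathcal N}e^{-d_k/(2R)}\tw_k\Big)^2\le C\tau^2R^2/b\le C\tau^2RA.\]
By (c) and \eqref{eq:energy}, $\mathcal E(t,R)\le C\tau^2RA$.

Let $V$ be the union of the cells with $d_k\le R$. It is an interval with $R\le|V|\le8R$. Since $x\le1+2H(x)$ and $\tau^2A\ge1$,
\[\int_V|g|\le C\tau^2RA,\qquad\|g^{(r)}\|_V\le C\tau AR^{1/2-r}.\]
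Sobolev's inequality on subintervals of length $l=\tau^{1/2}R$ yields
\begin{align*}
\sup_V|g|\le C\Big\{l^{-1}\int_V|g|+l^{r-1/2}\|g^{(r)}\|_V\Big\}\le C\tau^{5/4}A.
\end{align*}
Choose $\tau$ with $C\tau^{1/4}\le4^{-r}$. Then $G_k\le\tau\lambda^{-1}(R/2)^{2r}$ whenever $d_k\le R$. For $d_k>R$ the claim is already contained in (a).
\end{proof}

\begin{lemma}\label{Lem:disc}
Assume (A3). Let $\mathbb P_n=\sum_{i,j}w_{ij}\delta_{(T_{ij},e_{ij})}$ and let $P$ be its mean. With probability at least $1-1/n$, for all intervals $J\subset[0,1]$ and all half-lines $A$, including $A=\mathbb R$,
\begin{align*}
|\mathbb P_n(J\times A)-P(J\times A)|\le C\Big[\Big\{\Big(|J|^2+\frac{|J|}m\Big)\frac{\log n}n\Big\}^{1/2}+\frac{\log n}n\Big].
\end{align*}
\end{lemma}

\begin{proof}
For a fixed rectangle, the variables $Z_i=m_i^{-1}\sum_j1\{(T_{ij},e_{ij})\in J\times A\}$ are independent and lie in $[0,1]$. They are bounded by $m_i^{-1}\sum_j1\{T_{ij}\in J\}$, so $\mathbb EZ_i^2\le C(|J|^2+|J|/m_i)$. Bernstein's inequality gives the bound with failure probability at most $n^{-C'}$, for any prescribed $C'$.

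Apply this to the $O(n^3)$ rectangles formed by intervals with endpoints in $n^{-1}\mathbb Z$ and by open or closed half-lines that end at the $l/n$ quantiles of the error law or at $\pm\infty$. Every rectangle lies between two of these whose $P$-measures, and whose lengths in $t$, differ by at most $C/n$. The claim follows by monotonicity.
\end{proof}

The last lemma uses two cardinal splines. For $p\ge3$, the Laurent polynomial $\sum_kB(k)z^k$ has simple negative zeros, which come in reciprocal pairs and differ from $-1$ (Schoenberg, 1973). Let $-\gamma$ be the zero in $(-1,0)$ closest to $-1$. The fundamental spline $\mathcal L$ is even and satisfies $\mathcal L(k)=1\{k=0\}$ on $\mathbb Z$ and $|\mathcal L^{(j)}(x)|\le C\gamma^{|x|}$ for $j<p$. The eigenspline $E(x)=\pm\sum_k(-\gamma)^kB(x-k)$ vanishes on $\mathbb Z$ and satisfies $E(x+1)=-\gamma E(x)$.

These zeros of $E$ are simple and there are no others. Otherwise Rolle's theorem would give the piecewise linear function $E^{(p-2)}$ two zeros per period, whereas it has exactly one. With the appropriate choice of sign, and with $\sigma(x)=\sign(\sin\pi x)$, we therefore have
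\begin{align}\label{eq:eigen}
\sigma(x)E(x)\asymp\gamma^x\dist(x,\mathbb Z).
\end{align}
For an integer $\ell$ and $0<k<\ell$, define on $[0,\ell]$
\[\mathcal L_k(x)=\sum_{i\in\mathbb Z}\{\mathcal L(x-k-2i\ell)-\mathcal L(x+k-2i\ell)\}.\]
These functions span the restrictions of the odd $2\ell$-periodic cardinal splines. Their span thus contains every B-spline supported in $[0,\ell]$. They satisfy $\mathcal L_k(l)=1\{l=k\}$ at the integers $l\in[0,\ell]$ and $|\mathcal L_k^{(j)}(x)|\le C\gamma^{|x-k|}$. As $\sigma$ is odd about every integer,
\begin{align}\label{eq:orth}
\int_0^\ell\sigma\mathcal L_k=\int_{\mathbb R}\sigma(x)\mathcal L(x-k)\dd x=0.
\end{align}

\begin{lemma}\label{Lem:block}
In the setting of the proof of Theorem~\ref{Thm:low}, let $M=\Lambda_*^{3/4}$ and $\ell=\lfloor c_0\kappa\rfloor$, where $c_0\le1/100$ is so small that $\gamma^\ell\ge\Lambda_*^{-1/4}$. Translate a block to $[0,\ell]$. Let $F(y)$ be the part of $L^0$ belonging to this block, evaluated at
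\[f=ME+\sum_{0<k<\ell}y_k\mathcal L_k.\]
Then $F$ has a minimizer. Every minimizer satisfies $|f|\le CM$ on the block, and $|f-\mu_0|\ge\Lambda_*^{1/4}$ on at least three quarters of it.
\end{lemma}

\begin{proof}
Let $\delta=c_*/\ell$ for a small constant $c_*$, and consider the box $|y_k|\le\delta M\gamma^k$, $0<k<\ell$. Put $y_0=y_\ell=0$ and $A=\delta M\gamma^\ell/2$. As $\Lambda_*$ is large and $\ell\le1+\log\Lambda_*$, we have $A\ge\Lambda_*^{1/4}$.

For $y$ in the box, $z=f-ME$ satisfies
\[|z(x)|+|z'(x)|\le C\delta M\sum_k\gamma^{k+|x-k|}\le Cc_*M\gamma^x.\]
Let $l$ be an integer nearest to $x$. By \eqref{eq:eigen}, for small $c_*$,
\begin{align}\label{eq:shape}
f(x)=y_l+\chi(x)ME(x),\qquad\chi(x)\in[1/2,3/2].
\end{align}
Hence $|f|\le CM$, and for some constant $C_3$ we have $\sigma f\ge2A$ wherever $\dist(x,\mathbb Z)\ge C_3\delta$. The conclusions thus hold throughout the box, and it remains to show that all minimizers lie in it.

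Suppose that $y$ is in the box and $y_k=\delta M\gamma^k$. Let $x_{ij}$ be the sampling points in the block coordinate. The $k$th coordinate of any subgradient of $F/h$ is
\begin{align*}
\frac1h\sum w_{ij}\sigma(x_{ij})\mathcal L_k(x_{ij})+\frac1h\sum w_{ij}\{\xi_{ij}-\sigma(x_{ij})\}\mathcal L_k(x_{ij})+O(\Lambda_*^{-1/4}),
\end{align*}
where now $\xi_{ij}\in-\partial\rho(Y_{ij}-f(x_{ij}))$. The last term comes from the penalty, which contributes $O(M/\Lambda)$.

By Lemma~\ref{Lem:disc}, the weights $w_{ij}/h$ give each interval $J$ of length at most one the mass $(1-n_0/n)|J|+O(\delta_n)$. Summation by parts on unit intervals and \eqref{eq:orth} show that the first sum is $O(\delta_n)$.

For the second sum, set $x_0=1$ in the case of the absolute loss. By (A6) and Lemma~\ref{Lem:disc}, the observations with $|Y_{ij}|>A-x_0$ have mass $O(\delta_n+A^{-\beta})$ in each unit interval, and their total contribution is of that order. For all other observations, $\xi_{ij}=\sign f(x_{ij})$ wherever $|f|\ge A$. We divide these into three groups.
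\begin{itemize}
\item Those at distance at least $C_3\delta$ from $\mathbb Z$ contribute zero.
\item Within $C_3\delta$ of an integer $l\ne k$ we have $|\mathcal L_k|\le C\delta\gamma^{|l-k|}$. These observations contribute $O(\delta^2+\delta_n)$ in total.
\item Within $C_3\delta$ of $k$ we have $\mathcal L_k\ge1/2$. On the side where $\sigma=1$, \eqref{eq:shape} gives $f\ge y_k\ge A$, so the contribution is zero. On the other side $\xi_{ij}-\sigma\ge0$. Within $c\delta$ of $k$, \eqref{eq:shape} gives $f\ge y_k/2\ge A$, so that $\xi_{ij}-\sigma=2$ there. This group contributes at least $c\delta-C(\delta_n+A^{-\beta})$.
\end{itemize}
The $k$th coordinate is therefore at least
\[c\delta-C(\delta^2+\delta_n+\Lambda_*^{-\beta/4}+\Lambda_*^{-1/4}).\]
This is positive. Indeed, $\delta$ is small, $\delta\ge c_*\max\{h,1/(1+\log\Lambda_*)\}$, $\Lambda_*$ is large, and $\delta_n/h$ is small because $K^3\log n\le cn$. In the same way, the coordinate is negative when $y_k=-\delta M\gamma^k$.

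At every boundary point of the box, $F$ thus strictly decreases in an inward direction. Its minimum over the box is attained in the interior and, by convexity, is global. The set of global minimizers is convex and avoids the boundary, so it lies inside the box.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Agmon, S. (1982). \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press.
\item Berkovitz, L. D. and Pollard, H. (1967). A non-classical variational problem arising from an optimal filter problem. \emph{Arch. Rational Mech. Anal.} 26, 281--304.
\item Bernis, F. (1984). Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$. \emph{Comm. Partial Differential Equations} 9, 271--312.
\item Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39, 2330--2355.
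\item Cattaneo, M. D., Feng, Y. and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.
\item Claeskens, G., Krivobokova, T. and Opsomer, J. D. (2009). Asymptotic properties of penalized spline estimators. \emph{Biometrika} 96, 529--544.
\item Cox, D. D. (1983). Asymptotics for M-type smoothing splines. \emph{Ann. Statist.} 11, 530--551.
\item Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth.
\item Eggermont, P. P. B. and LaRiccia, V. N. (2006). Uniform error bounds for smoothing splines. arXiv:math/0612776.
\item Fuller, A. T. (1960). Relay control systems optimized for various performance criteria. In \emph{Proceedings of the First IFAC Congress}, Moscow.
\item Giloni, A. and Simonoff, J. S. (2005). The conditional breakdown properties of least absolute value local polynomial estimators. \emph{J. Nonparametr. Stat.} 17, 15--30.
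\item Huber, P. J. (1979). Robust smoothing. In \emph{Robustness in Statistics}, 33--47. Academic Press.
\item Kalogridis, I. (2025). Penalized spline M-estimators for discretely sampled functional data: existence and asymptotics. arXiv:2508.12000.
\item Kalogridis, I., Nagy, S. and Cavazzutti, M. (2026). Robust multidimensional location estimation from discretely sampled functional data. arXiv:2611.36467.
\item Kalogridis, I. and Van Aelst, S. (2023). Robust optimal estimation of location from discretely sampled functional data. \emph{Scand. J. Stat.} 50, 411--451.
\item Lyche, T. and Schumaker, L. L. (1975). Local spline approximation methods. \emph{J. Approx. Theory} 15, 294--325.
\item Micchelli, C. A. (1977). Best $L^1$ approximation by weak Chebyshev systems and the uniqueness of interpolating perfect splines. \emph{J. Approx. Theory} 19, 1--14.
\item Moradi, P., Akbarinodehi, H. and Maddah-Ali, M. A. (2025). Adversarial robustness of nonparametric regression. arXiv:2505.17356.
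\item Nitsche, J. A. and Schatz, A. H. (1974). Interior estimates for Ritz--Galerkin methods. \emph{Math. Comp.} 28, 937--958.
\item Nychka, D. (1995). Splines as local smoothers. \emph{Ann. Statist.} 23, 1175--1197.
\item Schoenberg, I. J. (1973). \emph{Cardinal Spline Interpolation}. SIAM.
\item Xiao, L. (2020). Asymptotic properties of penalized splines for functional data. \emph{Bernoulli} 26, 2847--2875.
\item Zhao, P. and Wan, Z. (2024). Robust nonparametric regression under poisoning attack. In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}. arXiv:2305.16771.
\end{list}

\end{document}
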